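# Infinitely wide limits of Stable neural networks with arbitrary activation functions: additivity, rigidity and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely wide limits of neural networks (NNs) with Stable-distributed parameters are known for sub-linear activation functions, for the ReLU and, at a single input, for activation functions that are asymptotic to a power. We determine what can be gained by leaving these classes. We classify the measurable limits of shallow Stable NNs over all continuous activation functions and all scalings. If one explicit moment of the activation function is infinite, then every limit is additive in the input coordinates. If moreover the limit has a smaller stability than the output weights, then the activation function must be asymptotic, in measure, to a power. Otherwise the components of the limit are self-similar, and we construct a smooth activation function for every symmetric Stable process with the required self-similarity that is continuous in probability. Finally, at every fixed depth, interactions between input coordinates survive in the infinitely wide limit if and only if the moment is finite.

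## 1 Introduction

A NN with random parameters defines a prior distribution on functions, and its infinitely wide limit is a standard tool for understanding that prior. For Gaussian parameters the limit is a Gaussian process (Neal, 1996; Matthews et al., 2018). Neal (1996) also proposed Stable parameters, under which single hidden units remain visible in the limit. To fix the setting, let: i) $\boldsymbol x\in\mathbb R^d$ be the input; ii) $\tau:\mathbb R\to\mathbb R$ be a continuous activation function; iii) $w_{i,j},b_i\sim S_\alpha(1)$ and $v_i\sim S_q(1)$ be independent random variables (RVs), with $\alpha\in(0,2)$ and $q\in(0,2]$. Here $S_\alpha(\sigma)$ is the law with characteristic function $e^{-\sigma^\alpha|t|^\alpha}$. Given $\sigma_b\ge0$ and a scaling $a_n>0$, the shallow Stable NN is

$$
f_n(\boldsymbol x)=\frac1{a_n}\sum_{i=1}^n v_i\,\tau(\langle w_i,\boldsymbol x\rangle+\sigma_b b_i).\tag{1}
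$$

Limits for sub-linear $\tau$ were obtained by Der and Lee (2006) and, for deep NNs, by Favaro et al. (2020, 2021). Jung et al. (2021) allowed weights in a Stable domain of attraction, and Soto (2024) proved convergence in function spaces. Favaro et al. (2022) treated the shallow ReLU NN at several inputs, with $q=\alpha$ and $a_n=(n\log n)^{1/\alpha}$.

Bordino et al. (2023) considered a single input and activation functions growing like $|z|^\gamma$. They found three regimes. For $\gamma<\alpha/q$ the scaling is $n^{1/q}$. For $\gamma=\alpha/q$ it is $(n\log n)^{1/q}$. For $\gamma>\alpha/q$ it is $n^{\gamma/\alpha}$, and the stability of the limit drops from $q$ to $\alpha/\gamma$. When $q=\alpha$, these are the sub-linear, linear and super-linear regimes.

All these results are sufficient conditions. They leave open whether other activation functions give further regimes, and which random functions can be reached in each regime.

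### 1.1 Our contributions

We answer both questions without any assumption of growth or monotonicity. Call $(\tau,(a_n))$ *admissible* if the finite-dimensional distributions of (1) converge to those of a process $F$ that is not identically zero and has a jointly measurable version. Let $Y\sim S_\alpha(1)$, and set

$$
I(\tau)=\mathbb E|\tau(Y)|^q,\qquad H=\alpha/q .
$$

With $e_1,\dots,e_d$ the canonical basis, call $F$ *additive* if, for every $\boldsymbol x$,

$$
\Delta F(\boldsymbol x):=F(\boldsymbol x)-\sum_{j=1}^dF(x_je_j)+(d-1)F(0)=0\quad\text{almost surely}.
$$

If $I(\tau)<\infty$, then the limit has the form known from the sub-linear case. If $I(\tau)=\infty$, we prove the following.

* **Additivity.** Every admissible pair has a limit of the form $G_0(\sigma_b)+\sum_{j=1}^dG_j(x_j)$, where the $G_j$ are iid copies of a symmetric $p$-Stable process $G$, with $p\le q$ (Theorem 2.4).
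* **Rigidity.** If $p<q$, then a rescaling of $\tau$ converges in measure to a power function, and the paths of $G$ lie in a space of dimension at most two (Theorem 2.4). In this sense the power-law assumption of Bordino et al. (2023) is necessary in the super-linear regime.
* **Universality.** If $p=q$, then $G$ is continuous in probability and $G(c\,\cdot)\overset d=|c|^HG$ for all $c\ne0$. Every such process arises from a smooth $\tau$, with the scaling $(n\log n)^{1/q}$ (Theorem 2.6). Thus the linear regime is far larger than its known examples.
* **Depth.** For $q=\alpha$, additivity persists at every fixed depth, whereas it fails at every depth if $I(\tau)<\infty$ and $\tau$ is not constant (Theorem 2.7).

Measurability of the limit is automatic for eventually monotone $\tau$, and it cannot be dropped in general (Appendix A).

The closest earlier result is Theorem 1 of Favaro et al. (2022), from whose spectral measure one can read the additivity of the shallow ReLU limit. We know of no earlier converse or realization theorem for Stable NNs. Ferko et al. (2026) represent general processes by NNs whose architecture and parameter law may be chosen. Here both are fixed, and only $\tau$ varies.

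Several classical ideas enter the proofs. Lemma 2.2 adapts the overlapping-intervals proof of the uniform convergence theorem for slowly varying functions (Bingham et al., 1987, Section 1.2). Lemma 2.3 is a form of the principle of a single big jump. Theorem 2.6 uses the transformation of Lamperti (1962), the discretization of spectral measures (Byczkowski et al., 1993), and the concatenation of periodic orbits used to build generic points in ergodic theory (Sigmund, 1974).

### 1.2 Organization of the paper

Section 2 presents the classification, the construction, the result for deep NNs, and some examples. Section 3 describes what remains open. Appendix A concerns the measurability assumption.

## 2 Main results

We use the following standard facts; see Samorodnitsky and Taqqu (1994) for background. The density $\rho$ of $Y$ is comparable with $(1+|z|)^{-1-\alpha}$, and $\rho(z)\sim\kappa|z|^{-1-\alpha}$ as $|z|\to\infty$, where

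$$
\kappa=\frac{\alpha C_\alpha}2,\qquad C_\alpha=\frac2\pi\Gamma(\alpha)\sin\frac{\pi\alpha}2 .
$$

A symmetric $q$-Stable vector has characteristic function $\exp\{-\int|\langle t,u\rangle|^q\Lambda(du)\}$ for a finite spectral measure $\Lambda$ on the unit sphere. We call the integral its *exponent*. The support of the vector is the orthogonal complement of the zero set of its exponent. A process that is continuous in probability has a measurable version.

Put $x_0=\sigma_b$. A generic pre-activation is then $g(\boldsymbol x)=\sum_{j=0}^dw_jx_j$, with $w_0,\dots,w_d$ iid as $Y$. A RV $U$ is *$K$-dominated* if $\mathbb P(U\in A)\le K\,\mathbb P(Y\in A)$ for all Borel sets $A\subset\{|z|\ge1\}$. The laws $S_\alpha(\sigma)$ with $0\le\sigma\le\sigma_*$ are $K$-dominated for a common $K$. Constants $c,C>0$ may change from line to line, and they never depend on $n$ or on the parameter $\delta$ below.

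Write

$$
\tau_n=\tau/a_n,\qquad \psi(y)=1-e^{-|y|^q},\qquad N_n(Z)=n\,\mathbb E\,\psi(Z).
$$

If $Z_1,\dots,Z_n$ are iid as $Z$ and independent of the $v_i$, then

$$
\mathbb E\,e^{\mathrm i\sum_iv_iZ_i}=\mathbb E\,e^{-\sum_i|Z_i|^q}=\Big(1-\frac{N_n(Z)}n\Big)^n\in\big[1-N_n(Z),\,e^{-N_n(Z)}\big].\tag{2}
$$

The function $\psi(y)$ is comparable with $\min(|y|^q,1)$. Since $u\mapsto1-e^{-u}$ is increasing and concave, for $\lambda\ge1$ and $\varepsilon>0$ we have

$$
\psi(\lambda y)\le\lambda^q\psi(y),\qquad \psi(y+z)\le(1+\varepsilon)\psi(y)+C_\varepsilon\psi(z).\tag{3}
$$

Write $Z_n\approx Z_n'$ if $N_n(Z_n-Z_n')\to0$. By (3), this equivalence relation is preserved by linear combinations, and it implies $N_n(Z_n)-N_n(Z_n')\to0$ whenever $N_n(Z_n)$ is bounded.

### 2.1 Shallow Stable NNs: classification of the limits

The strategy has three parts: i) we show that convergence forces $\tau$ to oscillate slowly on a multiplicative scale; ii) we deduce that a large pre-activation may be replaced by its largest summand; iii) we identify the limits for $d=1$.

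For $\delta\in(0,1]$, define

$$
\omega_{n,\delta}(z)=\frac1\delta\int_1^{1+\delta}\psi\big(\tau_n(sz)-\tau_n(z)\big)ds,\qquad
\bar\psi_{n,\delta}(z)=\frac1\delta\int_1^{1+\delta}\psi\big(\tau_n(sz)\big)ds .
$$

By (3),

$$
\psi(\tau_n(z))\le C\big(\omega_{n,\delta}(z)+\bar\psi_{n,\delta}(z)\big).\tag{4}
$$

Consider the following conditions.

**(C1)** $n/a_n^q\to0$, and $\lim_{t\to0}\limsup_nN_n(t\tau_n(Y))=0$.

**(C2)** $\omega(\delta):=\limsup_n n\,\mathbb E\,\omega_{n,\delta}(Y)\to0$ as $\delta\to0$.

Under (C1), bounded arguments are negligible:

$$
n\sup_{|z|\le R}\psi(\tau_n(z))\to0\quad\text{for every }R.\tag{5}
$$

Moreover, by (3) and (5), $N_n(\tau_n(U))$ is bounded uniformly over $n$ and over $K$-dominated $U$.

**Lemma 2.1 (Slow oscillation).** *If $(\tau,(a_n))$ is admissible and $I(\tau)=\infty$, then (C1) and (C2) hold.*

*Proof.* The density of $g(e_1)$ is comparable with $\rho$, and the characteristic function of $F(e_1)$ is continuous at zero. Hence (2) gives the second half of (C1). In particular, the left-hand side of

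$$
N_n(\tau_n(Y))\ge c\,\frac n{a_n^q}\,\mathbb E\min(|\tau(Y)|^q,a_n^q)\tag{6}
$$

is bounded. As $\tau\not\equiv0$, this forces $a_n\to\infty$. The expectation in (6) then tends to $I(\tau)=\infty$, which proves (C1).

Apply the Lebesgue differentiation theorem and Fubini's theorem to $s\mapsto\arctan F(se_1)$. Some deterministic $s_0>0$ is almost surely a Lebesgue point, and so

$$
\frac1\delta\int_1^{1+\delta}\mathbb E\big[1-\cos\big(F(ss_0e_1)-F(s_0e_1)\big)\big]ds\to0\quad\text{as }\delta\to0 .
$$

The functions $D_n(s)=N_n\big(\tau_n(g(ss_0e_1))-\tau_n(g(s_0e_1))\big)$ are uniformly bounded on $[1,2]$. By (2) they converge to a function $D$ such that $1-e^{-D}$ is the integrand above. Since $D$ is bounded, $D\le C(1-e^{-D})$. Therefore

$$
\lim_{\delta\to0}\lim_n\frac1\delta\int_1^{1+\delta}D_n(s)\,ds=0.\tag{7}
$$

It remains to remove the bias. Choose $m>0$ with $\mathbb P(|\sigma_bw_0|\le m)\ge1/2$, and condition on $\sigma_bw_0=b\in[-m,m]$. Then $z=g(s_0e_1)$ has density at least $c\rho$, and

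$$
g(ss_0e_1)=z\big(1+(s-1)(1-b/z)\big).
$$

For $|z|\ge2m$ we have $1-b/z\in[1/2,3/2]$. Hence the average of $\psi(\tau_n(g(ss_0e_1))-\tau_n(z))$ over $s\in[1,1+\delta]$ is at least $\omega_{n,\delta/2}(z)/3$. The range $|z|<2m$ is negligible by (5), so (7) gives (C2). ∎

The next lemma is the main estimate. It requires no independence between $U$ and $U-U'$, which will matter for deep NNs.

**Lemma 2.2 (Perturbation).** *Assume (C1) and (C2). For all $K,\varepsilon>0$ there is $\eta>0$ with the following property. For every $R$ there is $n_0$ such that*

$$
N_n\big(\tau_n(U)-\tau_n(U')\big)\le\varepsilon
$$

*whenever $n\ge n_0$, the RVs $U,U'$ are $K$-dominated, and $\mathbb P(|U-U'|>y)\le\eta y^{-\alpha}$ for all $y\ge R$.*

*Proof.* Fix $\delta\in(0,1]$. Let $B(z)=\{sz:1\le s\le1+\delta\}$ and

$$
A=\{|U-U'|>\delta\max(|U|,|U'|)/8\}.
$$

Off $A$, either $U=U'=0$, or $B(U)\cap B(U')$ covers at least a third of each of the two intervals. In the second case, average the inequality

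$$
\psi(\tau_n(U)-\tau_n(U'))\le C\psi(\tau_n(y)-\tau_n(U))+C\psi(\tau_n(y)-\tau_n(U'))
$$

over $y$ in the intersection. On $A$, use (3) and (4). Altogether,

$$
\psi(\tau_n(U)-\tau_n(U'))\le C\big(\omega_{n,\delta}(U)+\omega_{n,\delta}(U')\big)+C\big(\bar\psi_{n,\delta}(U)+\bar\psi_{n,\delta}(U')\big)\mathbf 1_A .
$$

Let $R'=\max(1,16R/\delta)$. If $y\in B(U)$, then $|y|/2\le|U|\le|y|$, and on $A$ this implies $|U-U'|>\delta|y|/16$. By Fubini's theorem,

$$
\begin{aligned}
n\,\mathbb E\big[\bar\psi_{n,\delta}(U);A,|U|\ge R'\big]
&\le n\int_{|y|\ge R'}\frac{2\psi(\tau_n(y))}{\delta|y|}\,\mathbb P\Big(|U-U'|>\frac{\delta|y|}{16}\Big)dy\\
&\le C\eta\,\delta^{-1-\alpha}N_n(\tau_n(Y)).
\end{aligned}
$$

The same holds for $U'$. Using domination and (5), we obtain

$$
N_n\big(\tau_n(U)-\tau_n(U')\big)\le CK\omega(\delta)+C\eta\,\delta^{-1-\alpha}+o(1),
$$

uniformly in $(U,U')$, with $C$ independent of $R$. Choose $\delta$ first, and then $\eta$. ∎

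For $t,s\in\mathbb R^k$, set $\Psi_n(t;s)=N_n\big(\sum_{r=1}^kt_r\tau_n(s_rY)\big)$. Through (2), this quantity describes the NN with $d=1$ and no biases.

**Lemma 2.3 (Separation of the coordinates).** *Assume (C1) and (C2). For all inputs $\boldsymbol x^1,\dots,\boldsymbol x^k$ and all $t\in\mathbb R^k$,*

$$
N_n\Big(\sum_rt_r\tau_n(g(\boldsymbol x^r))\Big)=\sum_{j=0}^d\Psi_n\big(t;(x_j^1,\dots,x_j^k)\big)+o(1).\tag{8}
$$

*Proof.* Let $J$ be the index of the largest of $|w_0|,\dots,|w_d|$. Both $g(\boldsymbol x)$ and $w_Jx_J$ are $K$-dominated for some $K$. Their difference is at most a constant times the second largest $|w_j|$, whose tail is $O(y^{-2\alpha})$. By Lemma 2.2,

$$
\tau_n(g(\boldsymbol x))\approx\sum_{j=0}^d\tau_n(w_jx_j)\mathbf 1_{\{J=j\}} .
$$

Next, by (5) and independence, for every $R$,

$$
n\,\mathbb E[\psi(\tau_n(w_jx_j));J\ne j]\le o(1)+d\,\mathbb P(|Y|>R)\,N_n(\tau_n(w_jx_j)).
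$$

Hence $\tau_n(w_jx_j)\mathbf 1_{\{J=j\}}\approx\tau_n(w_jx_j)$. The index $J$ does not depend on the input, and $N_n$ is additive over RVs supported on disjoint events. This proves (8). ∎

Let $\mathcal G$ be the class of symmetric $q$-Stable processes $(G(s))_{s\in\mathbb R}$ that are continuous in probability, are not identically zero, and satisfy $G(c\,\cdot)\overset d=|c|^HG$ for all $c\ne0$. Write $z_\pm=\max(\pm z,0)$.

**Theorem 2.4 (Shallow Stable NN, arbitrary $\tau$).** *Let $(\tau,(a_n))$ be admissible, with limit $F$. Exactly one of the following holds.*

*i) $I(\tau)<\infty$, $n/a_n^q\to c_0\in(0,\infty)$, and $F$ is symmetric $q$-Stable with exponent $c_0\mathbb E|\sum_rt_r\tau(g(\boldsymbol x^r))|^q$. If $d\ge2$ and $\tau$ is not affine, then $F$ is not additive.*

*ii) $I(\tau)=\infty$, and*

$$
F(\boldsymbol x)\overset d=G_0(\sigma_b)+\sum_{j=1}^dG_j(x_j)\quad\text{as processes},\tag{9}
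$$

*where $G_0,\dots,G_d$ are iid copies of some $G\in\mathcal G$.*

*iii) $I(\tau)=\infty$, and there are $\gamma>H$ and $(c_+,c_-)\ne(0,0)$ such that*

$$
\frac{\tau(n^{1/\alpha}z)}{a_n}\longrightarrow\phi(z):=c_+z_+^\gamma+c_-z_-^\gamma\quad\text{locally in Lebesgue measure}.
$$

*Moreover, (9) holds with $G(s)=S\phi(s)+S'\phi(-s)$, where $S,S'$ are iid as $S_p(\sigma)$, $p=\alpha/\gamma$, and $\sigma^p=\frac12C_\alpha\Gamma(1-p/q)$.*

*Proof.* Suppose first that $I(\tau)<\infty$. The argument at (6) shows that $a_n\to\infty$ and that $n/a_n^q$ is bounded. For $Z=\sum_rt_r\tau(g(\boldsymbol x^r))$, dominated convergence gives $a_n^q\,\mathbb E\psi(Z/a_n)\to\mathbb E|Z|^q$. By (2), $n/a_n^q$ converges and $F$ has the stated exponent. We have $c_0>0$ because $F$ is not zero. If $\Delta F(e_1+e_2)=0$, then the exponent and the continuity of $\tau$ give $\tau(u+v)-\tau(u)-\tau(v)+\tau(0)=0$ for all $u,v$. Hence $\tau$ is affine.

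From now on $I(\tau)=\infty$, so (C1) and (C2) hold.

*Step 1: additivity and self-similarity.* The left-hand side of (8) converges, by (2). Take first all $\boldsymbol x^r=0$, and then $\boldsymbol x^r=s_re_1$. Since $\Psi_n(t;0)\to0$, it follows that $\Psi_n(t;s)$ has a limit $\Psi(t;s)$. By (C1), this limit is continuous at $t=0$. Thus the NN with $d=1$ and no biases converges to a process $G$ with characteristic functions $e^{-\Psi}$. We have $G(0)=0$, and (8) gives (9). Lemma 2.2, with $U=sY$ and $U'=s'Y$, shows that $G$ is continuous in probability.

For $c\neq0$, the ratio of the densities of $cY$ and $Y$ tends to $|c|^\alpha$ at infinity. Together with (5), this gives

$$
\Psi(t;cs)=|c|^\alpha\Psi(t;s).\tag{10}
$$

In particular $G(1)$ is non-degenerate, since otherwise $F$ would be zero. Split a NN of width $mn$ into $m$ NNs of width $n$. By the convergence of types theorem, $a_{mn}/a_n$ has a limit $\lambda_m\in(0,\infty)$, and the sum of $m$ iid copies of $G$ is distributed as $\lambda_mG$. The same theorem gives $a_{n+1}/a_n\to1$. Therefore $G$ is symmetric $p$-Stable for some $p$, that is,

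$$
\Psi(\lambda t;s)=|\lambda|^p\Psi(t;s).\tag{11}
$$

By (3), $p\le q$. If $p=q$, then (10) and (11) give ii). Assume henceforth that $p<q$, and put $\gamma=\alpha/p$.

*Step 2: only weights of order $n^{1/\alpha}$ contribute.* Set

$$
\phi_n(z)=\tau_n(n^{1/\alpha}z),\qquad\mu_n(dz)=n^{1+1/\alpha}\rho(n^{1/\alpha}z)\,dz,\qquad\mu(dz)=\kappa|z|^{-1-\alpha}dz .
$$

Then $\mu_n\le C\mu$, the densities of $\mu_n$ converge to that of $\mu$ locally uniformly on $\mathbb R\setminus\{0\}$, and

$$
\Psi_n(t;s)=\int\psi\Big(\sum_rt_r\phi_n(s_rz)\Big)\mu_n(dz).
$$

We have $\psi(y)\le C\varepsilon^q\psi(y/\varepsilon)$ for $|y|\le\varepsilon$, and $1\le C\psi(y/M)$ for $|y|>M$. So (11) yields

$$
\limsup_n\int_{|\phi_n|\le\varepsilon}\psi(\phi_n)\,d\mu_n\le C\varepsilon^{q-p},\qquad\limsup_n\mu_n(|\phi_n|>M)\le CM^{-p}.\tag{12}
$$

For $1\le|z|\le un^{1/\alpha}$, the boundedness of $N_n(\tau_n(Y))$ gives

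$$
\bar\psi_{n,\delta}(z)\le\frac{C|z|^\alpha}{\delta n}\le\frac{Cu^\alpha}\delta .
$$

Take $u$ small in terms of $\varepsilon$ and $\delta$. Then (4) implies $\psi(\tau_n(z))\le C\omega_{n,\delta}(z)$ for all such $z$ with $|\tau_n(z)|>\varepsilon$, where $C$ does not depend on $\varepsilon$. With (5) and (12), this bounds $\limsup_n\int_{|z|\le u}\psi(\phi_n)d\mu_n$ by $C\varepsilon^{q-p}+C\omega(\delta)$. Hence

$$
\lim_{u\to0}\limsup_n\int_{|z|\le u}\psi(\phi_n)\,d\mu_n=0.\tag{13}
$$

The same holds for $\phi_n(s\,\cdot)$ with $s\ne0$, because $sY$ and $Y$ have comparable densities.

*Step 3: compactness.* Let $L^0$ be the Polish space of real measurable functions, modulo null sets, with local convergence in measure. The map $(\lambda,c,\phi)\mapsto\lambda\phi(c\,\cdot)$ is continuous for $c\ne0$.

Fix a compact set $Q\subset\mathbb R\setminus\{0\}$. Let $u_n=\arctan\phi_n$ and $u_{n,\delta}(z)=\delta^{-1}\int_1^{1+\delta}u_n(sz)\,ds$. For fixed $\delta$, the functions $u_{n,\delta}$ are uniformly bounded and uniformly Lipschitz on $Q$. Since $|\arctan y-\arctan y'|\le\varepsilon+C_\varepsilon\psi(y-y')$, condition (C2) gives

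$$
\lim_{\delta\to0}\limsup_n\|u_n-u_{n,\delta}\|_{L^1(Q)}=0 .
$$

So $(u_n)$ is totally bounded in $L^1(Q)$. The second bound in (12) prevents $\phi_n$ from escaping to infinity, and hence $(\phi_n)$ is relatively compact in $L^0$. By (13) and dominated convergence on $\{|z|>u\}$, every limit point $\phi$ satisfies

$$
\Psi(t;s)=\int\psi\Big(\sum_rt_r\phi(s_rz)\Big)\mu(dz)\quad\text{for all }k,\ t\in\mathbb R^k,\ s\in(\mathbb R\setminus\{0\})^k.\tag{14}
$$

*Step 4: equation (14) has at most four solutions.* Let $\phi$ and $\phi'$ be Borel solutions. The map $\lambda\mapsto\Psi(\lambda^{1/q}t;s)$ is the Laplace exponent of a subordinator. Its Lévy measure is the image of $\mu$ under $|\sum_rt_r\phi(s_rz)|^q$, restricted to $(0,\infty)$. By (11), we get in particular

$$
\mu(|\phi|>1)=\mu(|\phi'|>1)\in(0,\infty).\tag{15}
$$

It also follows that $\Psi$ determines $\int(1-\cos\sum_rt_r\phi(s_rz))\,\mu(dz)$ for all $t$. By uniqueness in the Lévy–Khintchine formula, $\Psi$ determines the symmetrized image of $\mu$ under $z\mapsto(\phi(s_rz))_r$, away from the origin.

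Let $Z$ have law $\mu(\,\cdot\mid|\phi|>1)$, let $\epsilon$ be an independent uniform sign, and put $X(s)=\epsilon\phi(sZ)$. Define $X'$ from $\phi'$ in the same way. By including $1$ among the $s_r$, we see that $X$ and $X'$ have the same finite-dimensional distributions on $\mathbb R\setminus\{0\}$.

They therefore have the same law in $L^0$. Indeed, the bounded functionals $\int_Q\arctan X(s)\,ds$, over rational intervals $Q$, generate the Borel $\sigma$-field of $L^0$, and their joint moments agree by Fubini's theorem.

The law of $X$ is carried by the $\sigma$-compact set $\{\pm\phi(c\,\cdot):c\ne0\}$. Hence $\phi'=\pm\phi(c\,\cdot)$ for some $c\neq0$. Since $\mu(|\phi(c\,\cdot)|>1)=|c|^\alpha\mu(|\phi|>1)$, (15) forces $|c|=1$.

*Step 5: conclusion.* By Steps 3 and 4, $(\phi_n)$ is relatively compact and has finitely many limit points. Also,

$$
\phi_{n+1}=\frac{a_n}{a_{n+1}}\,\phi_n\big((1+1/n)^{1/\alpha}\,\cdot\big),
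$$

so the distance between consecutive terms tends to zero. Thus $\phi_n$ converges to some $\phi$.

By (10) and (11), $c^{-\gamma}\phi(c\,\cdot)$ solves (14) for every $c>0$. It depends continuously on $c$ and takes at most four values, so it equals $\phi$. By Fubini's theorem, $\phi(z)=c_+z_+^\gamma+c_-z_-^\gamma$ almost everywhere. Finally,

$$
\int_0^\infty\psi(z^\gamma y)\,\mu(dz)=\frac\kappa\alpha\,\Gamma(1-p/q)\,|y|^p=\sigma^p|y|^p .
$$

Hence (14) becomes $\Psi(t;s)=\sigma^p|\sum_rt_r\phi(s_r)|^p+\sigma^p|\sum_rt_r\phi(-s_r)|^p$, which gives iii). ∎

Every limit in iii) is attained. Take $\tau=\phi$ and $a_n=n^{\gamma/\alpha}$, so that $\phi_n=\phi$. Since $\gamma q>\alpha$, dominated convergence gives (14). Lemmas 2.1 and 2.3 then extend the convergence from $d=1$, $\sigma_b=0$ to all $d$ and $\sigma_b$.

### 2.2 Shallow Stable NNs: every self-similar process is a limit

We now show that every limit in ii) is attained as well. Let $\theta(dz)=dz/(2|z|)$, so that the set $\{a\le\log|z|\le b\}$ has measure $b-a$. The next lemma shows that the scaling $(n\log n)^{1/q}$ computes averages with respect to $\theta$.

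**Lemma 2.5 (Logarithmic averages).** *Let $h$ be Borel and locally bounded, with $|h(z)|^q=O(\sqrt{\log|z|})$ as $|z|\to\infty$. If $T^{-1}\int_{0\le\log|z|\le T}|h|^q\,d\theta\to M<\infty$ as $T\to\infty$, then*

$$
N_n\big((n\log n)^{-1/q}|Y|^Hh(Y)\big)\to C_\alpha M .
$$

*Proof.* On $\{|Y|^\alpha\le n\}$, the argument of $\psi$ tends to zero uniformly. This event therefore contributes

$$
\frac{1+o(1)}{\log n}\int_{|z|^\alpha\le n}|z|^\alpha|h(z)|^q\rho(z)\,dz\longrightarrow\frac{2\kappa}\alpha M=C_\alpha M .
$$

The event $\{n<|Y|^\alpha\le n\log n\}$ contributes $O(\log\log n/\sqrt{\log n})$, because $\psi(y)\le|y|^q$. The remaining event contributes $O(1/\log n)$, because $\psi\le1$. ∎

**Theorem 2.6 (Universality).** *Let $G\in\mathcal G$, and let $\ell:[0,\infty)\to[0,\infty)$ increase to infinity, however slowly. There is $\tau\in\mathcal C^\infty(\mathbb R)$ with $|\tau(z)|\le|z|^H\ell(|z|)$ such that, for all $d$ and $\sigma_b$, the NN (1) with $a_n=(n\log n)^{1/q}$ converges to (9).*

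*Proof.* Write $[Z]=\sigma^q$ if $Z\sim S_q(\sigma)$. For jointly symmetric $q$-Stable RVs, the spectral representation gives $[Z+Z']\le(1+\varepsilon)[Z]+C_\varepsilon[Z']$.

Let $X(z)=|z|^{-H}G(z)$ for $z\ne0$. Then $X(c\,\cdot)\overset d=X$ for $c\ne0$. So $[X(z)-X(z')]$ depends only on $z'/z$, and it tends to zero as $z'/z\to1$. We construct a smooth function $h$ such that

$$
\frac1T\int_{0\le\log|z|\le T}\Big|\sum_ru_rh(s_rz)\Big|^q\theta(dz)\longrightarrow M:=\Big[\sum_ru_rX(s_r)\Big]\tag{16}
$$

for all $k$, all $u\in\mathbb R^k$ and all $s\in(\mathbb R\setminus\{0\})^k$. None of the choices below depends on $(u,s)$.

*Step 1: smoothing.* For $m\ge2$, let $(z_j)$ list the points $\pm e^{i/m}$ with $m^2\le i\le2m^2$. Choose smooth functions $\chi_j\ge0$ that vanish unless $z/z_j\in[e^{-1/m},e^{1/m}]$. Choose them so that $\sum_j\chi_j\le1$, with equality on $\{m\le\log|z|\le2m\}$. Set $X_m(z)=\sum_j\chi_j(z)X(z_j)$.

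At most two summands are non-zero at any $z$. Thus $[X_m(z)]\le C$ everywhere, and $[X_m(z)-X(z)]\to0$ uniformly on $\{m\le\log|z|\le2m\}$. Also, $X_m(z)=0$ unless $m-1\le\log|z|\le2m+1$. Therefore

$$
\frac1m\int\Big[\sum_ru_rX_m(s_rz)\Big]\theta(dz)\to M .
$$

*Step 2: deterministic pieces.* Partition the unit sphere into small cells, and move the spectral mass of the vector $(X(z_j))_j$ in each cell to one point. By uniform continuity and homogeneity, this gives vectors $y^0,\dots,y^{\nu_m-1}$ such that

$$
\Big|\sum_i|\langle \beta,y^i\rangle|^q-\Big[\sum_j\beta_jX(z_j)\Big]\Big|\le\frac{\|\beta\|_1^q}m\quad\text{for all }\beta .
$$

Put $h_{m,i}=\sum_jy_j^i\chi_j$. Apply the inequality to $\beta_j=\sum_ru_r\chi_j(s_rz)$. Here $\|\beta\|_1\le\|u\|_1$, and $\beta=0$ outside a set of $\theta$-measure $m+O(1)$. We obtain

$$
M_m:=\frac1m\sum_i\int\Big|\sum_ru_rh_{m,i}(s_rz)\Big|^q\theta(dz)\to M .
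$$

*Step 3: periodization.* Define

$$
h_m(z)=(3\nu_m)^{1/q}\sum_{i\in\mathbb Z}h_{m,\,i\bmod\nu_m}(e^{-3mi}z).
$$

This function is periodic in $\log|z|$, with period $P_m=3m\nu_m$. It vanishes when $\log|z|$ is at distance less than $m-1$ from $3m\mathbb Z$.

Let $D=\max_r|\log|s_r||$. If $m-1>D$, the points $s_1z,\dots,s_kz$ never meet the supports of two different summands. Hence the $\theta$-integral of $|\sum_ru_rh_m(s_rz)|^q$ over one period equals $P_mM_m$.

*Step 4: concatenation.* Put $P_1=1$. Choose $T_2<T_3<\cdots$, with $T_m$ a multiple of $P_{m-1}P_m$, so large that

$$
T_m\ge mP_m,\qquad\sup|h_m|^q\le\min\big(\sqrt{T_m},\,C_\alpha\ell(e^{T_m})^q\big).
$$

Set $h=h_m$ on $\{T_m\le\log|z|<T_{m+1}\}$, and $h=0$ on $\{|z|<e^{T_2}\}$. The function $h$ vanishes near every junction, so it is smooth.

If $m-2>D$ and $T_m\le\log|z|<T_{m+1}$, then $h(s_rz)=h_m(s_rz)$ for all $r$, since both vanish when $s_rz$ leaves this range. For $T_m\le T<T_{m+1}$, the integral in (16) is therefore

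$$
\sum_{j=2}^{m-1}(T_{j+1}-T_j)M_j+(T-T_m)M_m+O(P_m).
$$

Since $P_m\le T/m$ and $M_j\to M$, (16) follows.

*Step 5: the activation function.* Let $\tau(z)=C_\alpha^{-1/q}|z|^Hh(z)$. It is smooth and satisfies the growth bound. With $u_r=t_r|s_r|^H$,

$$
\sum_rt_r\tau(s_rz)=C_\alpha^{-1/q}|z|^H\sum_ru_rh(s_rz).
$$

By (16) and Lemma 2.5, $\Psi_n(t;s)\to[\sum_rt_rG(s_r)]$. Points $s_r=0$ may be included, because $\tau(0)=0$ and $G(0)=0$. This proves the theorem for $d=1$ and $\sigma_b=0$.

In that setting the pair is admissible and $n/a_n^q\to0$, so $I(\tau)=\infty$ by Theorem 2.4. Lemma 2.1 gives (C1) and (C2), which involve neither $d$ nor $\sigma_b$. Lemma 2.3 completes the proof. ∎

### 2.3 Deep Stable NNs: depth does not restore interactions

A non-linear function of an additive function is usually not additive, so one might expect a second hidden layer to remove the obstruction. It does not. Let $q=\alpha$, and let all parameters be iid as $S_\alpha(1)$. For widths $n_1,\dots,n_L$, define

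$$
\begin{cases}
g_i^{(1)}(\boldsymbol x)=\langle w_i^{(0)},\boldsymbol x\rangle+\sigma_bb_i^{(0)},\\[1mm]
g_i^{(l+1)}(\boldsymbol x)=\sigma_bb_i^{(l)}+a_{n_l}^{-1}\sum_{r=1}^{n_l}w_{i,r}^{(l)}\,\tau\big(g_r^{(l)}(\boldsymbol x)\big),&l=1,\dots,L,
\end{cases}
$$

and let $f=g_1^{(L+1)}$ be the output. No relation between the widths is imposed.

**Theorem 2.7 (Deep Stable NN, arbitrary $\tau$).** *Let $d\ge2$ and $L\ge1$ be fixed, let $(\tau,(a_n))$ be admissible, and let $\min_ln_l\to\infty$.*

*i) If $I(\tau)=\infty$, then $f(\boldsymbol x)$ is tight and $\Delta f(\boldsymbol x)\to0$ in probability, for every $\boldsymbol x$. The output does not degenerate: for $\boldsymbol x\ne0$, $|f(\boldsymbol x)-f(0)|$ is bounded away from zero in probability.*

*ii) If $I(\tau)<\infty$ and $\tau$ is not constant, then $\Delta f(e_1+e_2)$ converges in distribution to $S_\alpha(\sigma)$ for some $\sigma>0$.*

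*Proof.* Let $\mathcal F_l$ be generated by the parameters that enter layers $1,\dots,l$, with $\mathcal F_0$ trivial.

i) Fix $\boldsymbol x$. For $A\subset\{0,\dots,d\}$ with $0\in A$, let $\boldsymbol x_A$ be obtained by setting to zero the coordinates outside $A$. We prove by induction on $l$ that

$$
g_i^{(l)}(\boldsymbol x_A)=\sum_{j\in A}\xi_{i,j}^{(l)}+\zeta_{i,A}^{(l)},\tag{17}
$$

where the terms are $\mathcal F_l$-measurable and have the following properties conditionally on $\mathcal F_{l-1}$.

* The arrays $(\xi_{i,j}^{(l)},\zeta_{i,A}^{(l)})_{j,A}$ are symmetric $\alpha$-Stable and iid over $i$.
* The RVs $\xi_{i,0}^{(l)},\dots,\xi_{i,d}^{(l)}$ are independent, and their scales are tight.
* If $x_j\ne0$, then the scale of $\xi_{i,j}^{(l)}$ is bounded away from zero in probability.
* The scales of the $\zeta_{i,A}^{(l)}$ tend to zero in probability.

For $l=L+1$ this gives i), because the $\xi$ terms cancel in $\Delta f(\boldsymbol x)$. For $l=1$, take $\xi_{i,0}^{(1)}=\sigma_bb_i^{(0)}$, $\xi_{i,j}^{(1)}=w_{i,j}^{(0)}x_j$ for $j\geq1$, and $\zeta^{(1)}=0$.

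Assume (17) for $l$. Write $n=n_l$, and let $J_r$ be the first index that maximizes $|\xi_{r,j}^{(l)}|$. Define

$$
\xi_{i,j}^{(l+1)}=\sigma_bb_i^{(l)}\mathbf 1_{\{j=0\}}+\sum_{r:J_r=j}w_{i,r}^{(l)}\tau_n(\xi_{r,j}^{(l)}),\qquad
\zeta_{i,A}^{(l+1)}=\sum_{r=1}^nw_{i,r}^{(l)}E_{r,A},
$$

where

$$
E_{r,A}=\tau_n\big(g_r^{(l)}(\boldsymbol x_A)\big)-\tau_n\big(\xi_{r,J_r}^{(l)}\big)\mathbf 1_{\{J_r\in A\}} .
$$

Then (17) holds for $l+1$. Given $\mathcal F_l$, the new arrays are symmetric $\alpha$-Stable and iid over $i$. The $\xi_{i,j}^{(l+1)}$ are independent over $j$, because they involve disjoint sets of parameters.

To control the scales, condition on $\mathcal F_{l-1}$ and compute $N_n$ under the conditional law. Outside an event of arbitrarily small probability, all scales at level $l$ are at most some $\sigma_*$, and those of the $\xi_{r,j}^{(l)}$ with $x_j\ne0$ are at least $1/\sigma_*$. The constants below depend on $\sigma_*$.

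The RVs $U=g_r^{(l)}(\boldsymbol x_A)$ and $U'=\xi_{r,J_r}^{(l)}\mathbf 1_{\{J_r\in A\}}$ are $K$-dominated, with $K=K(\sigma_*)$. Their difference is at most $|\zeta_{r,A}^{(l)}|$ plus $d$ times the second largest $|\xi_{r,j}^{(l)}|$. If $\sigma_\zeta$ is the scale of $\zeta_{r,A}^{(l)}$, then

$$
\mathbb P(|U-U'|>y\mid\mathcal F_{l-1})\le C\sigma_\zeta^\alpha y^{-\alpha}+Cy^{-2\alpha}.
$$

Also, $E_{r,A}$ differs from $\tau_n(U)-\tau_n(U')$ by at most $|\tau_n(0)|$. Lemma 2.2 and (5) give $N_n(E_{r,A})\to0$ in probability. By (2), $\sum_r|E_{r,A}|^\alpha\to0$ in probability. This sum is the $\alpha$-th power of the scale of $\zeta_{i,A}^{(l+1)}$.

Finally, on $\{|z|\ge1\}$, the law of $\xi_{r,j}^{(l)}$ restricted to $\{J_r=j\}$ has density at most $C\rho$. If $x_j\ne0$, this density is also at least $c\rho$, because the other $|\xi^{(l)}_{r,j'}|$ are all below $1$ with probability at least $c$. By (5) and (11), for fixed $t>0$,

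$$
c\,t^p-o(1)\le N_n\big(t\tau_n(\xi_{r,j}^{(l)})\mathbf 1_{\{J_r=j\}}\big)\le Ct^p+o(1),
$$

where the lower bound requires $x_j\ne0$. Through (2), these are bounds on the Laplace transform of $\sum_{r:J_r=j}|\tau_n(\xi_{r,j}^{(l)})|^\alpha$ at $t^\alpha$. Letting $t\to0$ shows that this sum is tight. Letting $t\to\infty$ shows that it is bounded away from zero in probability when $x_j\ne0$. The induction is complete.

ii) Consider the inputs $0,e_1,e_2,e_1+e_2$. Let $W^{(1)}\in\mathbb R^4$ collect the values of $g$ at these inputs. Let $W^{(l+1)}$ be symmetric $\alpha$-Stable with exponent

$$
\sigma_b^\alpha|\langle t,\mathbf 1\rangle|^\alpha+c_0\,\mathbb E|\langle t,\tau(W^{(l)})\rangle|^\alpha,
$$

where $\tau$ acts coordinatewise. This is the recursion of Favaro et al. (2020).

Suppose that the conditional law of $g_r^{(l)}$ given $\mathcal F_{l-1}$ converges weakly, in probability, to the law of $W^{(l)}$. Then its scales are tight. Since $I(\tau)<\infty$, the family $\{|\tau(U)|^\alpha:U\text{ is }K\text{-dominated}\}$ is uniformly integrable for each $K$. So the conditional means converge and the conditional weak law of large numbers applies:

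$$
\frac1{n_l}\sum_{r=1}^{n_l}|\langle t,\tau(g_r^{(l)})\rangle|^\alpha\to\mathbb E|\langle t,\tau(W^{(l)})\rangle|^\alpha\quad\text{in probability}.
$$

As $n_l/a_{n_l}^\alpha\to c_0$, this is the same statement for $l+1$. By induction, $f$ at the four inputs converges to $W^{(L+1)}$.

The support $V_l$ of $W^{(l)}$ is a linear space, and the recursion shows that $V_{l+1}\supset\tau(V_l)$. Let $V=\{(0,u,v,u+v):u,v\in\mathbb R\}$, so that $V\subset V_1$. If $V\subset V_l$, then $V_{l+1}$ contains $(\tau(u)-\tau(0))(0,1,0,1)$ and $(\tau(u)-\tau(0))(0,0,1,1)$ for all $u$. As $\tau$ is not constant, $V\subset V_{l+1}$. Hence $V_{L+1}\supset\tau(V)$.

A non-constant affine function has $I(\tau)=\infty$, so $\tau$ is not affine. Therefore $\tau(V)$ is not orthogonal to $(1,-1,-1,1)$, which proves ii). ∎

### 2.4 Some examples

For the ReLU with $q=\alpha$, apply Lemma 2.5 to $h(z)=\sum_rt_r(s_r\,\mathrm{sign}\,z)_+$. This gives $G(s)=Ss_++S's_-$, with $S,S'$ iid as $S_\alpha((C_\alpha/2)^{1/\alpha})$. The constant agrees with Favaro et al. (2022); the one printed in Bordino et al. (2023) has an additional factor $\alpha$ in the $\alpha$-th power of the scale.

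The same scaling produces very different limits for other activation functions. If $\mathcal L$ is a two-sided symmetric $q$-Stable Lévy process, then $s\mapsto\mathcal L(\mathrm{sign}(s)|s|^\alpha)$ belongs to $\mathcal G$. For $\alpha=q=1$, Theorem 2.6 thus gives a smooth activation function of almost linear growth whose NN converges to the Cauchy process. For $q=2$, it gives fractional Brownian motion with Hurst index $\alpha/2$, which can be any number in $(0,1)$.

To locate the threshold for interactions, let $q=\alpha$, $d\geq 2$ and $\tau(z)=z_+/\log^{r}(e+|z|)$, with $r\ge0$. Then $I(\tau)<\infty$ exactly when $r>1/\alpha$, and in that case interactions survive at every depth. For $r\le1/\alpha$, Proposition A.1 and Theorem 2.4 show that no scaling of (1) has a non-additive limit. This includes activation functions that are $o(|z|)$.

## 3 Discussion

The three regimes of Bordino et al. (2023) exhaust the measurable limits of shallow Stable NNs. The sub-linear regime extends exactly to $I(\tau)<\infty$. The super-linear regime contains no limits other than those of power functions. The linear regime contains every process in $\mathcal G$. Outside the first regime, the limiting prior has no interactions between input coordinates, and adding layers does not create them.

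Some questions remain open. Lemmas 2.1–2.3 hold along subsequences, so measurable subsequential limits are also additive when $I(\tau)=\infty$, but we have not classified them. Theorem 2.7 decides additivity at fixed depth, but it does not identify the deep limit when $I(\tau)=\infty$. Finally, the activation functions of Theorem 2.6 need not be monotone, and we do not know which members of $\mathcal G$ arise from monotone ones.

## A Complementary statements and proofs

The first proposition shows that measurability need not be assumed for the usual activation functions. The second shows that it is needed in general.

**Proposition A.1.** *Suppose that $I(\tau)<\infty$, or that $\tau$ is monotone on each of $(-\infty,-a]$ and $[a,\infty)$ for some $a>0$. Then any limit $F$ of the finite-dimensional distributions of (1) is continuous in probability.*

*Proof.* We may assume that $F$ is not zero. Measurability was used only to prove (C2). If $I(\tau)<\infty$, the claim follows from the exponent in Theorem 2.4 i) and the uniform integrability of $|\tau(U)|^q$ over $K$-dominated $U$.

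If $I(\tau)=\infty$, then (C1) holds. It suffices to prove (C2), since Lemma 2.2 then applies to $U=g(\boldsymbol x)$ and $U'=g(\boldsymbol x')$.

Enlarge $a$ so that $\tau$ has constant sign on each half-line. For $y,y'$ of the same sign, homogeneity gives $|y-y'|^q\le\varepsilon|y|^q+C_\varepsilon\big||y|^q-|y'|^q\big|$. Since $1-e^{-u}$ is bi-Lipschitz on bounded intervals, for all $\varepsilon,M>0$,

$$
\psi(y-y')\le\varepsilon\psi(y)+C_{\varepsilon,M}|\psi(y)-\psi(y')|+\mathbf 1_{\{\max(|y|,|y'|)>M\}} .
$$

Take $y=\tau_n(Y)$ and $y'=\tau_n(sY)$, with $s\in[1,2]$. The event $\{|Y|<a\}$ is negligible by (5). The difference $\psi(y')-\psi(y)$ has constant sign on each of $\{Y\ge a\}$ and $\{Y\le-a\}$. The comparison of densities used for (10) therefore gives

$$
n\,\mathbb E|\psi(y')-\psi(y)|=(s^\alpha-1)N_n(\tau_n(Y))+o(1).
$$

Consequently,

$$
\limsup_nN_n\big(\tau_n(sY)-\tau_n(Y)\big)\le C\varepsilon+C_{\varepsilon,M}(s^\alpha-1)+C\limsup_nN_n(\tau_n(Y)/M).
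$$

By (C1), the left-hand side tends to zero as $s\downarrow1$. The reverse Fatou lemma gives (C2). ∎

**Proposition A.2.** *Let $q=\alpha$, $d=2$, $\sigma_b=0$, $\tau(z)=z\sin z$ and $a_n=(n\log n)^{1/\alpha}$. Then $I(\tau)=\infty$, and the finite-dimensional distributions of (1) converge to those of a process that is not additive.*

*Proof.* The first claim follows from the tail of $\rho$. Write $\sum_rt_r\tau(g(\boldsymbol x^r))=w_1Q_1+w_2Q_2$, where the RVs $Q_j=\sum_rt_rx_j^r\sin g(\boldsymbol x^r)$ are bounded. Let $J$ be the index of the larger of $|w_1|,|w_2|$. Since $\mathbb E\min(|w_1|,|w_2|)^\alpha<\infty$, we have $w_jQ_j\mathbf 1_{\{J\ne j\}}/a_n\approx0$. Thus

$$
N_n\big((w_1Q_1+w_2Q_2)/a_n\big)=N_n(w_1Q_1/a_n)+N_n(w_2Q_2/a_n)+o(1).
$$

Given $w_2$, the function $|Q_1|^\alpha$ is almost periodic in $w_1$. It has a mean $M_1(w_2)$, which is also its logarithmic mean. Define $M_2(w_1)$ symmetrically. By Lemma 2.5 and bounded convergence, the display tends to $C_\alpha\mathbb E[M_1+M_2]$. This is continuous at $t=0$, so the finite-dimensional distributions converge.

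For $\Delta F(e_1+e_2)$ we have $Q_1=\sin(w_1+w_2)-\sin w_1$. Then $M_1>0$ almost surely, and the limit is not additive. ∎
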